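# On the Moments and Tails of an F-Statistic Stopping Rule for Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** Stroup and Braun stop the Robbins-Monro process when a moving F-statistic falls below a boundary $c$, and assert that a finite error variance gives the stopping time moments of all orders. We show that this is false and find the correct condition. Every error law with finite variance has an explicit critical boundary $c^*\in[0,\infty]$, independent of the window length. For $c>c^*$ all moments are finite for every monotone regression function satisfying the usual conditions. For $c<c^*$ some such function gives an infinite moment. For Gaussian errors the tail of the stopping time is at most $\exp\{-\text{const}\cdot(\log n)^3\}$. The exponent 3 cannot be improved, and the best constant is found for regression functions of sublinear growth.

## 1. Introduction

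Stroup and Braun [1982] run the process of Robbins and Monro [1951] with two observations at each level. They stop at the first time $N_k$ at which the mean square of the last $k$ averaged responses is less than $c$ times the within-pair estimate of variance. Their Theorem 3 states that $N_k$ has moments of every order when the errors have finite variance. We ask how much integrability $N_k$ really has.

That theorem is the closest earlier result known to us. A one-page correction to the paper appeared in 1984; we have not been able to consult it, and refer throughout to the original statement. Sielken [1973] and Yin [1990] study rules based on the size of an asymptotic confidence region. For stochastic gradient descent, Patel [2020] proves that certain rules based on estimated gradients are triggered. Jahn and Jin [2020] and Jahn, Pillaud-Vivien and Schertzer [2026] treat residual rules in linear problems, and Aolaritei and Jordan [2025] construct rules from confidence sequences. We know of no characterization of the moments of $N_k$ and no determination of its worst-case tail.

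Two effects compete. A large early error throws the process far from the root. With steps $A/n$, and a regression function of height $w$, the return from distance $X$ takes about $\exp(X/Aw)$ steps. This slowness is well known; see, for example, Toulis, Horel and Airoldi [2015]. During the return, however, the rule may stop falsely because the errors happen to cancel $w$. A run of length $n$ therefore needs a height that the errors rarely cancel, and a displacement of about $\log n$ times that height.

Theorem 1 turns this into a criterion for an arbitrary error law with finite variance. It decides whether all moments are finite for all monotone regression functions in the class of Sect. 2.2, leaving open at most one value of $c$. The answer is not monotone in the weight of the tails. Centered exponential errors fail for every $c$, while Laplace errors and the heavier two-sided Weibull-type errors succeed for every $c$. With the chi-squared errors and the boundary used in the simulations of Stroup and Braun, a regression function with two linear pieces gives $EN_k=\infty$.

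For Gaussian errors their conclusion is correct, and Theorem 2 shows how far it can be strengthened. Some moment $E\exp\{\lambda(\log N_k)^3\}$ with $\lambda>0$ is always finite, and the power 3 is best possible. It is attained when the regression function grows like a cube root.

## 2. Background and Preliminary Results

### 2.1 Notation

We take both the target response and the root to be zero. At level $x_n$ we observe $M(x_n)+\eta_{n,1}$ and $M(x_n)+\eta_{n,2}$. Put

$$\varepsilon_n=\tfrac12(\eta_{n,1}+\eta_{n,2}),\qquad e_n=\tfrac12(\eta_{n,1}-\eta_{n,2})^2,\qquad s_n^2=n^{-1}\sum_{i=1}^n e_i .$$

The process and the stopping time are

$$y_n=M(x_n)+\varepsilon_n,\qquad x_{n+1}=x_n-a_ny_n, \tag{2.1}$$

$$N_k=\inf\Big\{n\ge k:\ \sum_{i=n-k+1}^n y_i^2<cks_n^2\Big\}, \tag{2.2}$$

where $c>0$ and $k\ge1$. The accumulated noise is measured by

$$\Omega_m=\sup_{m\le i\le j}\Big|\sum_{l=i}^j\varepsilon_l/l\Big| .$$

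The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$.

### 2.2 Assumptions

A1: *$a_n=A/n$ with $A>0$, and $x_1$ is a constant.*

M1: *$M$ is non-decreasing and $M(0)=0$.*

M2: *$|M(x)|\le K|x|$ for some $K$ and all $x$.*

M3: *$M$ is continuously differentiable at $0$, and $2AM'(0)>1$.*

E1: *The $\eta_{n,j}$ are independent copies of a variable $\eta$ with mean $0$ and variance $\sigma^2\in(0,\infty)$.*

These are the hypotheses of Theorem 3 of Stroup and Braun, together with their general convention that $M$ is monotone. Given M3, our M2 is equivalent to their linear growth condition.

A1 and E1 are assumed throughout, with $A$ and $x_1$ arbitrary but fixed. Let $\mathcal M$ be the class of functions satisfying M1–M3. Let $\mathcal M_0$ consist of its Lipschitz members that equal $x/A$ near $0$, so that the gain is optimal. We call $M$ *sublinear* if $M(x)=o(|x|)$ as $|x|\to\infty$.

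The series $\sum\varepsilon_l/l$ converges a.s., so $\Omega_m<\infty$ a.s. If $\eta$ has all moments, the inequalities of Doob, Marcinkiewicz-Zygmund and Minkowski give $\|\Omega_m\|_p=O(m^{-1/2})$ for each $p\geq 2$. In that case

$$P\{\Omega_m>\rho\}=O(m^{-p})\qquad\text{for all }\rho,p>0. \tag{2.3}$$

### 2.3 Displacement, Return and Stopping

In this subsection $M\in\mathcal M$. The first two lemmas are deterministic.

**Lemma 1.** *We have $\sup_n|x_n|\le C(1+\Omega_1)$. If $M$ is sublinear, then $\sup_n|x_n|\le C+A\Omega_1$.*

*Proof.* By symmetry suppose $x_{n+1}>0$. If $x_1,\dots,x_n$ are all positive, then $x_{n+1}\le x_1+A\Omega_1$. Otherwise let $j\le n$ be the last index with $x_j\le0$. Since $M(x_l)\ge0$ for $j<l\le n$,

$$x_{n+1}\le a_j|M(x_j)|-|x_j|+A\Omega_1 .$$

For sublinear $M$, the function $A|M(x)|-|x|$ is bounded above. In general $a_j|M(x_j)|\le|x_j|$ when $j\ge AK$. The finitely many earlier indices are covered by iterating $|x_{j+1}|\le(1+AK)|x_j|+A\Omega_1$. ∎

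**Lemma 2.** *Let $\rho>0$ and $i\ge m\ge2AK$. Suppose $A\Omega_m\le\rho$ and $|x_i|>3\rho$. Then $|x_m|\ge|x_i|-\rho$, and*

$$A\log\frac im\ \le\ \int_{|x_i|-2\rho}^{|x_m|}\frac{dx}{|M(\pm x)|}\ \le\ \frac{2\rho}{b_\rho}+\frac{|x_m|}{|M(x_i)|}. \tag{2.4}$$

*Here $\pm$ is the sign of $x_i$, and $b_\rho=\min\{M(\rho),-M(-\rho)\}>0$.*

*Proof.* For $l\ge m$ put $z_l=x_l+\sum_{j=m}^{l-1}a_j\varepsilon_j$. Then

$$z_m=x_m,\qquad |z_l-x_l|\le\rho,\qquad z_{l+1}=z_l-a_lM(x_l),$$

and $a_l|M(x_l)|\le|x_l|/2$. If $|z_l|<\rho$, it follows that $|z_{l+1}|\le2\rho$. If $|z_l|\ge\rho$, then $x_lz_l\ge0$ and $|x_l|\le2|z_l|$, so $z_{l+1}$ lies between $0$ and $z_l$.

Say $x_i>3\rho$. Working backwards from $z_i>2\rho$, we obtain $z_m\ge z_{m+1}\ge\dots\ge z_i\ge x_i-\rho$. For $m\le l<i$, monotonicity of $M$ gives

$$a_l\le\frac{z_l-z_{l+1}}{M(z_l-\rho)}\le\int_{z_{l+1}}^{z_l}\frac{dz}{M(z-\rho)} .$$

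Summing proves the first inequality of (2.4). For the second, split the range of integration at $|x_i|$. ∎

The probability that the errors cancel a height $w$ to within $r$ is

$$q_r(w)=P\{|w+\varepsilon_1|<r\}.$$

Let $D_n(u)$ be the event that $|M(x_i)|>u$ for some $i$ with $n/2<i\le n$.

**Lemma 3.** *Let $0<r<\sigma\sqrt c$, $u>0$ and $q=\inf_{|w|\le u}q_r(w)$. With $C$ and $\kappa$ independent of $u$,*

$$P\{N_k>n\}\le P(D_n(u))+Ce^{-\kappa n}+\exp\{-\lfloor n/2k\rfloor q^k\}. \tag{2.5}$$

*Proof.* The $e_i$ are non-negative with mean $\sigma^2>r^2/c$. By Chernoff's bound for the lower tail, $s_i^2>r^2/c$ throughout $(n/2,n]$, except with probability $Ce^{-\kappa n}$.

Let $w_i$ be $M(x_i)$ truncated to $[-u,u]$. Given the past, $|w_i+\varepsilon_i|<r$ has probability at least $q$. The interval $(n/2,n]$ contains $\lfloor n/2k\rfloor$ disjoint blocks of length $k$. The inequality therefore holds throughout some block, except with probability at most $(1-q^k)^{\lfloor n/2k\rfloor}$.

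Outside $D_n(u)$ we have $w_i+\varepsilon_i=y_i$ on these blocks. Hence, outside the three exceptional events, the rule stops by time $n$. ∎

## 3. Moments and Tails of $N_k$

### 3.1 The Critical Boundary

The function $q_r$ is lower semicontinuous and vanishes at infinity. For $r,t>0$ we may therefore define

$$v_r(t)=\min\{|w|:\ q_r(w)\le e^{-t}\}.$$

This is the least height that is cancelled with probability at most $e^{-t}$. It is non-decreasing in $r$ and in $t$. Consider the condition

$$\lim_{t\to\infty}\ t^{-1}\log P\{|\eta|>t\,v_r(t)\}=-\infty. \tag{$C_r$}$$

If it holds for one $r$, it holds for every larger $r$. Put

$$c^*=\inf\{r^2/\sigma^2:\ (C_r)\text{ holds}\},\qquad\inf\emptyset=\infty .$$

This number depends only on the error law.

**Theorem 1.** *Assume A1 and E1.*

(a) *If $c>c^*$, then $EN_k^p<\infty$ for all $M\in\mathcal M$, all $k\ge1$ and all $p>0$.*

(b) *If $c<c^*$, there are $M\in\mathcal M_0$ and $p<\infty$ such that $EN_k^p=\infty$ for every $k\ge1$.*

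Each half of the proof needs one more lemma.

**Lemma 4.** *If $(C_r)$ holds, then $\eta$ has all moments, and for each $\delta>0$*

$$t^{-1}\log P\{\Omega_1>\delta\,t\,v_r(t)\}\to-\infty\qquad(t\to\infty).$$

*Proof.* Write $v=v_r$ and $g(t)=tv(t)$. Condition $(C_r)$ excludes $v\equiv0$, so $g(t)\to\infty$. Chebyshev's inequality gives $v(t)\le r+\sigma e^{t/2}$. Thus $g(t)\le e^t$ for large $t$, and $(C_r)$ shows that $\eta$ has all moments.

Let $\tau_i$ be the least integer $j\ge1$ with $\max(|\eta_{i,1}|,|\eta_{i,2}|)\le g(j)$. The $\tau_i$ are independent and identically distributed, and by $(C_r)$ they have all exponential moments. If $\tau_i\le t$, then $|\varepsilon_i|\le\tau_iv(t)$.

Put $\mu=E\tau_1$ and $J=\lfloor e^{\delta t/4\mu}\rfloor$. Since $\Omega_1\le\sum_{i\le J}|\varepsilon_i|/i+\Omega_{J+1}$, we have for large $t$

$$P\{\Omega_1>\delta g(t)\}\le JP\{\tau_1>t\}+P\Big\{\sum_{i\le J}\tau_i/i>\delta t/2\Big\}+P\{\Omega_{J+1}>1\}.$$

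The first term decays faster than every exponential in $t$. So does the third, by (2.3). For each $\lambda>0$,

$$\log Ee^{\lambda\tau_i/i}\le\lambda\mu/i+C_\lambda/i^2,\qquad \sum_{i\le J}1/i\le1+\delta t/4\mu .$$

The middle term is therefore $O(e^{-\lambda\delta t/4})$, and $\lambda$ is arbitrary. ∎

**Lemma 5.** *Let $r>\sigma\sqrt c$. There are a constant $W$ and an event $G$ of positive probability, determined by the errors of steps $2,3,\dots$ and not depending on $M$, such that on $G$:*

(i) *$A\Omega_2\le W$;*

(ii) *if $|\eta_{1,1}-\eta_{1,2}|\le\sigma$ and $|y_i|\ge r$ for all $i\le n$, then $N_k>n$ for every $k$.*

*Proof.* Put $S=r^2/c>\sigma^2$. The random walk $\sum_{j=2}^i(e_j-S)$ has negative drift, so with positive probability it is never positive. Let $G$ be the intersection of that event with $\{A\Omega_2\le W\}$, where $W$ is so large that $P(G)>0$. In (ii) we have $e_1\le S$. Hence $cs_i^2\le r^2$ for all $i$, and the inequality in (2.2) fails up to time $n$. ∎

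*Proof of Theorem 1.* (a) Choose $r<\sigma\sqrt c$ for which $(C_r)$ holds. For large $n$ put

$$t=\frac{\log n}{2k},\qquad u=\tfrac12v_r(t),\qquad m=\lceil\sqrt n\,\rceil .$$

In Lemma 3 we then have $q^k\ge n^{-1/2}$. The last two terms of (2.5) are thus smaller than every power of $1/n$.

Since $u$ is positive and non-decreasing in $n$, we can fix $\rho>0$ with $|M(\pm3\rho)|\le u$ for all large $n$. On $D_n(u)\cap\{A\Omega_m\le\rho\}$, Lemma 2 gives

$$|x_m|\ge u\{A\log(n/2m)-2\rho/b_\rho\}\ge\tfrac13Ak\,t\,v_r(t).$$

By Lemma 1 this forces $\Omega_1>\delta tv_r(t)$ for a fixed $\delta>0$. Lemma 4 and (2.3) now show that $P(D_n(u))=O(n^{-p})$ for every $p$, which proves (a).

(b) Choose $r>\sigma\sqrt c$ for which $(C_r)$ fails.

Suppose first that $q_r(0)=0$. Take $r_0\in(\sigma\sqrt c,r)$ and $M\in\mathcal M_0$ with $|M|\le r-r_0$. Then $|y_i|\ge r_0$ for all $i$, a.s. Lemma 5, applied with $r_0$, gives $P\{N_k=\infty\}>0$.

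Now let $q_r(0)>0$. There are $\lambda>0$ and $t_j\uparrow\infty$ such that $t_j\ge2$, $v_r(t_j)>0$ and

$$P\{|\eta|>t_jv_r(t_j)\}\ge e^{-\lambda t_j}.$$

By Chebyshev's inequality, the set $\{x:t_jv_r(t_j)<|x|\le2\sigma e^{\lambda t_j/2}\}$ has probability at least $\frac34e^{-\lambda t_j}$ under the law of $\eta$. It can be divided into at most $6e^{\lambda t_j/2}$ intervals of length at most $\sigma$. For large $j$ one of them, $I_j$, satisfies

$$P\{\eta\in I_j\}\ge e^{-2\lambda t_j}. \tag{3.1}$$

Choose $L_j\in I_j$, and choose $w_j$ with $|w_j|=v_r(t_j)$ and $q_r(w_j)\le e^{-t_j}$. Put $X_j=A|L_j|$, so that

$$X_j\ge At_j|w_j|. \tag{3.2}$$

Passing to a subsequence, we may suppose that $X_{j+1}\ge8X_j$, that the $L_j$ have a common sign, and that the $w_j$ have a common sign. Replacing $(\eta,x_1,M(x))$ by $(-\eta,-x_1,-M(-x))$ leaves $N_k$ unchanged, so we may also suppose $0<w_1\le w_2\le\cdots$.

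Define

$$M(x)=\begin{cases}(4x+3)/A,&x\le-1,\\ \min(x/A,\,w_1),&-1\le x\le X_1/2,\\ w_j,&X_j/2\le x\le2X_j,\end{cases}$$

and interpolate linearly in the gaps. By (3.2) the slopes in the gaps are at most $4/(At_{j+1})$. Hence $M\in\mathcal M_0$.

Consider the event that $G$ occurs and both $\eta_{1,1}$ and $\eta_{1,2}$ lie in $I_j$. All $O(1)$ terms below are uniform on this event as $j\to\infty$. We have $|y_1|=|L_j|+O(1)$. If $L_j<0$, then $x_2=X_j+O(1)$. If $L_j>0$, then $x_2=-X_j+O(1)$, and the next step overshoots the root:

$$y_2=-4L_j+O(1),\qquad x_3=X_j+O(1).$$

In either case, for large $j$, there is $i_0\in\{2,3\}$ with $x_{i_0}=X_j+O(1)$ and $|y_i|\ge r$ for $i<i_0$.

Put $n_j=\lfloor e^{t_j/4}\rfloor$. While the process stays in $[X_j/2,2X_j]$, its drift between times $i_0$ and $n_j$ totals at most $Aw_j\log n_j\le X_j/4$. The noise moves it by at most $W$. By induction it stays in this interval, and

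$$y_i=w_j+\varepsilon_i\qquad(i_0\le i\le n_j).$$

The probability that $|w_j+\varepsilon_i|<r$ for some $2\le i\le n_j$ is at most $n_je^{-t_j}\to0$. The first pair of errors is independent of the rest, so Lemma 5 and (3.1) give, for large $j$ and all $k$,

$$P\{N_k>n_j\}\ge\tfrac12P(G)e^{-4\lambda t_j}.$$

Thus $n_j^pP\{N_k>n_j\}\to\infty$ whenever $p>16\lambda$. ∎

### 3.2 The Tail for Gaussian Errors

Write $R_n=-\log P\{N_k>n\}$.

**Theorem 2.** *Assume A1 and E1 with $\eta$ Gaussian. Fix $c>0$ and $k\ge1$, and let $M\in\mathcal M$.*

(a) *$\liminf R_n/(\log n)^3>0$.*

(b) *If $M$ is sublinear, then*

$$\liminf_{n\to\infty}\frac{R_n}{(\log n)^3}\ge\frac6{\pi^2k},$$

*and equality holds for some odd sublinear $M\in\mathcal M_0$.*

(c) *If $|M(x)|\sim B|x|^\gamma$ as $|x|\to\infty$, with $B>0$ and $0<\gamma<1$, then*

$$R_n\sim\frac6{\pi^2A^2\sigma^2}\left\{\Big(\frac{\sigma^2\log n}{kB^2}\Big)^{\frac{1-\gamma}{2\gamma}}+(1-\gamma)AB\log n\right\}^{\frac2{1-\gamma}} .$$

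(d) *If $M$ is odd and sublinear, then $\limsup R_n/(\log n)^3\ge18/(\pi^2k)$. In case (c) with $\gamma=\frac13$ and $B^3=3\sigma^2/(kA)$, the ratio converges to $18/(\pi^2k)$.*

We prepare the proof with two lemmas, both for Gaussian errors. Put

$$T=\log n,\qquad U_n=\sigma\sqrt{T/k},\qquad V_n=U_n+\sigma\sqrt{2ck}+1,\qquad \Gamma=\frac{6}{\pi^2A^2\sigma^2},$$

and $x^*=\sup_i|x_i|$. The density of $\varepsilon_i$ is proportional to $e^{-x^2/\sigma^2}$. Thus $U_n$ is the height that $k$ successive errors cancel with probability about $1/n$.

**Lemma 6.** (i) *For large $X$, $\log P\{x^*\ge X\}\le-\kappa X^2$. If $M$ is sublinear, then $\log P\{x^*\ge X\}\le-(1+o(1))\Gamma X^2$ as $X\to\infty$.*

(ii) *Fix $\delta\in(0,\frac14)$. Let $F_n$ be the event that, for some $\xi\in(3,x^*]$ and one choice of sign,*

$$|M(\pm\xi)|>(1-\delta)U_n,\qquad\int_{\xi-2}^{x^*}\frac{dx}{|M(\pm x)|}\ge(1-2\delta)AT. \tag{3.3}$$

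*Then $P\{N_k>n\}\le P(F_n)+\exp(-n^{\delta/2})$ for large $n$.*

*Proof.* (i) If a countable centered Gaussian family $\{Z_a\}$ is a.s. bounded and its variances have supremum $V$, then

$$x^{-2}\log P\{\sup_a|Z_a|>x\}\to-1/(2V)$$

(Marcus and Shepp [1972]). For the family defining $\Omega_1$ we have $V=\pi^2\sigma^2/12$. Now apply Lemma 1.

(ii) Use Lemma 3 with $r=\sigma\sqrt c/2$ and $u=(1-\delta)U_n$. Then $q\ge\kappa e^{-(u+r)^2/\sigma^2}$, so $nq^k\ge n^\delta$ for large $n$. With $m=\lceil n^\delta\rceil$, Lévy's inequality gives $P\{A\Omega_m>1\}\le4e^{-\kappa m}$.

On $D_n(u)\cap\{A\Omega_m\le1\}$, choose $i\in(n/2,n]$ with $|M(x_i)|>u$. For large $n$, M2 gives $|x_i|>3$. Lemma 2 with $\rho=1$ then yields (3.3) with $\xi=|x_i|$. ∎

**Lemma 7.** *Let $M$ be sublinear, and let $X=X(n)\to\infty$ along a sequence of integers $n$. Suppose that for all fixed $J\ge1$ and $W>0$, and all large $n$ in the sequence,*

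$$X\le x_{J+1}\le2X\ \text{ and }\ A\Omega_{J+1}\le W\quad\Longrightarrow\quad M(x_i)\ge V_n\ \text{ for }J<i\le n. \tag{3.4}$$

*Then $R_n\le(1+o(1))\Gamma X^2$ along the sequence.*

*Proof.* Fix $J$ and $\delta\in(0,\frac12)$. Put $\zeta=\sum_{i\le J}i^{-2}$ and $h=(1+\delta)X/(A\zeta)$. Define three events:

- $G_1$: $|\varepsilon_i+h/i|\le1$ for all $i\le J$.
- $G_2$: $s_i^2\le2\sigma^2$ for all $i$.
- $G_3$: $A\Omega_{J+1}\le W$, and no $k$ consecutive indices in $(J,n]$ all have $\varepsilon_i<-U_n-1$.

For Gaussian errors the sequences $(e_i)$ and $(\varepsilon_i)$ are independent, so these events are independent. We have $\log P(G_1)\sim-h^2\zeta/\sigma^2$. As in Lemma 5, $P(G_2)>0$. Since $n\exp\{-k(U_n+1)^2/\sigma^2\}\to0$, we can fix $W$ so that $P(G_3)\ge\frac12$ for large $n$.

On $G_1$, induction and sublinearity give $x_i=O(h)$ and $y_i=-h/i+o(h)$ for $i\le J$. Hence $x_{J+1}=(1+\delta+o(1))X$, and (3.4) applies on $G_1\cap G_3$.

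On $G_2$, stopping requires $k$ consecutive values with $|y_i|<\sigma\sqrt{2ck}$. On $G_1\cap G_3$, for large $n$, this inequality is impossible when $i\le J$. When $J<i\le n$ it forces $\varepsilon_i<-U_n-1$. Therefore $N_k>n$ on $G_1\cap G_2\cap G_3$, and

$$R_n\le(1+o(1))\frac{(1+\delta)^2X^2}{A^2\sigma^2\zeta}.$$

Let $\delta\to0$ and $J\to\infty$. ∎

*Proof of Theorem 2.* The term $\exp(-n^{\delta/2})$ in Lemma 6 is negligible in all the estimates below.

(a) and (b). Splitting the integral in (3.3) at $\xi$ shows that on $F_n$, for large $n$,

$$x^*\ge(1-\delta)U_n\{(1-2\delta)AT-2/b_1\}\ge(1-3\delta)AU_nT .$$

Since $\Gamma(AU_nT)^2=6T^3/(\pi^2k)$, Lemma 6 proves (a) and the inequality in (b).

For equality, choose integers $n_j$ whose logarithms $T_j$ satisfy $T_1\ge\max(2,AV_{n_1})$ and $T_{j+1}\ge2T_j^2$. Let $M$ be odd, equal to $\min(x/A,V_{n_1})$ on $[0,T_1]$ and to $V_{n_j}$ on $[T_j,T_j^2]$, and linear in the gaps. As $V_{n_j}=O(T_j^{1/2})$, this function is sublinear and belongs to $\mathcal M_0$.

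Take $n=n_j$ and $X=(1+\delta)AV_nT$. Under the premise of (3.4), induction shows that for $J<i\le n$ and large $j$,

$$x_i\in[X-AV_nT-W,\ 2X+W]\subset[T,T^2].$$

So Lemma 7 applies. Since $V_n\sim U_n$ and $\delta$ is arbitrary, equality follows.

(c) Define $Y_n$ by

$$Y_n^{1-\gamma}=(U_n/B)^{(1-\gamma)/\gamma}+(1-\gamma)ABT .$$

The claim is that $R_n\sim\Gamma Y_n^2$. On $F_n$, the two parts of (3.3) give

$$\xi^\gamma\ge(1-\delta-o(1))U_n/B,\qquad (x^*)^{1-\gamma}\ge(\xi-2)^{1-\gamma}+(1-2\delta-o(1))(1-\gamma)ABT .$$

Apply Lemma 6 and let $\delta\to0$ to obtain $\liminf R_n/(\Gamma Y_n^2)\ge1$.

For the reverse inequality, define $X$ by $X^{1-\gamma}=(1+\delta)Y_n^{1-\gamma}$ and assume the premise of (3.4). Put $z_l=x_l+\sum_{j=J+1}^{l-1}a_j\varepsilon_j$. Then $|z_l-x_l|\le W$ and $z_{l+1}=z_l-a_lM(x_l)$.

As $z_l\to\infty$ we have $M(x_l)\sim Bz_l^\gamma$ and $z_{l+1}\sim z_l$, uniformly in $l$. By the mean value theorem, whenever $z_l$ exceeds a suitable constant,

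$$z_l^{1-\gamma}-z_{l+1}^{1-\gamma}\le(1+\delta)(1-\gamma)AB/l .$$

For large $n$, induction now gives $z_i^{1-\gamma}\ge(1+\delta)(U_n/B)^{(1-\gamma)/\gamma}$ for $J<i\le n$. Hence

$$M(x_i)\ge(1+o(1))(1+\delta)^{\gamma/(1-\gamma)}U_n\ge V_n .$$

Lemma 7, with $\delta\to0$, completes (c).

(d) Let $B=\liminf_{x\to\infty}M(x)/x^{1/3}\in[0,\infty]$. Take $B'\in(0,B)$, or $B'=0$ if $B=0$. On $F_n$, for large $n$,

$$(x^*)^{2/3}\ge(\xi-2)^{2/3}+\tfrac23(1-2\delta)AB'T. \tag{3.5}$$

If $B=\infty$, then $B'$ is arbitrary, and Lemma 6 gives $R_n/T^3\to\infty$.

Otherwise take $B''>B$ and $\xi_j\to\infty$ with $M(\xi_j)\le B''\xi_j^{1/3}$. Let $n_j$ be the least $n$ with $(1-\delta)U_n\ge B''\xi_j^{1/3}$. For $n=n_j$ the two sides of this inequality are asymptotically equal, and (3.3) forces $\xi>\xi_j$. So (3.5) gives, for large $j$,

$$(x^*)^{2/3}\ge(1-3\delta)T\Big\{\frac{\sigma^2}{kB''^2}+\frac23AB'\Big\}.$$

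Apply Lemma 6, then let $\delta\to0$ and $B',B''\to B$. If $B=0$, the upper limit of $R_n/T^3$ is infinite. If $B>0$, it is at least

$$\Gamma\Big\{\frac{\sigma^2}{kB^2}+\frac{AB}3+\frac{AB}3\Big\}^3\ge\Gamma\,\frac{3A^2\sigma^2}k=\frac{18}{\pi^2k},$$

by the inequality of arithmetic and geometric means. Equality holds in this step exactly when $B^3=3\sigma^2/(kA)$. The last assertion now follows from (c). ∎

*Note to Theorem 2.* In (c), $R_n$ has order $(\log n)^{\max\{1/\gamma,\,2/(1-\gamma)\}}$, and this exponent is smallest at $\gamma=\frac13$. A flatter function is too easily cancelled by the errors, and a steeper one returns the process too quickly. For $\gamma=\frac13$ we have $E\exp\{(\log N_k)^{3+a}\}=\infty$ for every $a>0$.

## 4. Particular Error Distributions

### 4.1 Light Tails and One-Sided Tails

**Corollary 1.** *Suppose $Ee^{\lambda|\eta|}<\infty$ for all $\lambda$. Then $c^*=d^2/\sigma^2$, where $d$ is the distance from $0$ to the support of $\varepsilon_1$. Moreover $c^*\le\frac13$, and this bound is attained.*

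*Proof.* If $r\le d$, then $v_r\equiv0$ and $(C_r)$ fails. If $r>d$, then $v_r(t)$ is eventually bounded away from zero, so $(C_r)$ holds.

If $0$ is in the support of $\eta$, then $d=0$. Otherwise let $-b<0<a$ be the nearest support points on either side, and by symmetry let $a\le b$. From $E(\eta-a)(\eta+b)\ge0$ we get $\sigma^2\ge ab$. Also $d\le\min\{a,(b-a)/2\}$.

If $b\ge3a$, then $a^2\le ab/3$. If $b\le3a$, then $(3b-a)(b-3a)\le0$, which says that $(b-a)^2/4\le ab/3$. In both cases $d^2\le\sigma^2/3$. The law with masses $\frac34$ at $-1$ and $\frac14$ at $3$ has $d=1$ and $\sigma^2=3$. ∎

In particular $c^*=0$ for Gaussian and uniform errors. For errors bounded on one side, the exponential moments cannot be dispensed with.

**Corollary 2.** *Suppose $\eta\ge-b$ and $Ee^{\lambda\eta}=\infty$ for some $\lambda>0$. Then $c^*=\infty$. More precisely, let*

$$M(x)=\min(Kx,w),\qquad AK>2,\quad w>b+\sigma\sqrt c .$$

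*Then $EN_k^p=\infty$ for all $k$ and all $p>4\lambda w/(AK-2)$.*

*Proof.* Fix $\lambda'>\lambda$. Since $Ee^{\lambda\eta}=\infty$, there are arbitrarily large $L$ with $P\{L\le\eta\le L+\sigma\}\ge e^{-\lambda'L}$. Apply Lemma 5 with $r=w-b$, and suppose that $G$ occurs and both first errors lie in $[L,L+\sigma]$. Then

$$y_1=L+O(1),\qquad y_2=-AKL+O(1),\qquad x_3=X+O(1),$$

where $X=(AK-2)AL/2$.

Put $n=\lfloor\exp\{(X-C)/Aw\}\rfloor$ with $C$ a large constant. Because $M\le w$, we have $x_i\ge w/K$ for $3\le i\le n$. Hence $y_i=w+\varepsilon_i\ge r$ for these $i$, and $P\{N_k>n\}\ge P(G)e^{-2\lambda'L}$.

It follows that $n^pP\{N_k>n\}$ is unbounded when $p(AK-2)/(2w)>2\lambda'$. Let $\lambda'\downarrow\lambda$. As $c$ was arbitrary, Theorem 1(a) gives $c^*=\infty$. ∎

For example, centered $\chi^2_3$ errors have $b=3$ and $\sigma^2=6$, and we may take $\lambda=\frac12$. Stroup and Braun simulate with $k=2$ and $c=\frac12\log10\approx1.15$. With these values, $A=1$ and $M(x)=\min(15x,6)$, the expected sample size is infinite from every starting point.

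### 4.2 Two-Sided Heavy Tails

**Corollary 3.** *Suppose $\eta$ has a density lying between two positive multiples of $e^{-H(|x|)}$, where $H$ is continuous, increasing and concave on $[0,\infty)$ and $H(0)=0$. Then $c^*=0$ if*

$$Q(x)=H(xH(x))/H(x)\to\infty\qquad(x\to\infty), \tag{4.1}$$

*and $c^*=\infty$ otherwise.*

*Proof.* Finite variance and monotonicity of $H$ imply that $x^3e^{-H(x)}$ is bounded, so $e^{-H/2}$ is integrable. Since $H$ is also subadditive,

$$\kappa e^{-H(x)}\le P\{|\eta|>x\}\le Ce^{-H(x)/2}.$$

Thus $(C_r)$ is equivalent to $H(tv_r(t))/t\to\infty$. Next,

$$P\{|\eta+w|<r\}^2\le q_r(w)\le2P\{|\eta|>|w|-r\},$$

so $\kappa_re^{-2H(|w|)}\le q_r(w)\le C_re^{-H(|w|)/2}$. For large $t$, therefore, $v_r(t)$ lies between $x_-=H^{-1}(t/3)$ and $x_+=H^{-1}(3t)$. It follows that

$$\tfrac13Q(x_-)\le H(tv_r(t))/t\le3Q(x_+).$$

Hence $(C_r)$ is equivalent to (4.1), whatever the value of $r$. ∎

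Condition (4.1) holds for $H(x)=x^a$ with $0<a\le1$, which includes the Laplace law. It fails for Student's law. If $H(x)=\exp\{(\log x)^a\}$ for large $x$, with $0<a<1$, then $\log Q(x)\sim a(\log x)^{2a-1}$, and the condition holds exactly when $a>\frac12$. Taking $a\le\frac12$ gives symmetric errors with a positive density and moments of all orders for which $c^*=\infty$.

For Student errors with $\nu>2$ degrees of freedom, even the linear function $M(x)=x/A$ is a counterexample. In this case (2.1) gives

$$y_i=\varepsilon_i-(\varepsilon_1+\dots+\varepsilon_{i-1})/(i-1)\qquad(i\ge2).$$

Finite variance implies that $\max_{2\le i\le n}|\varepsilon_i|\le\sqrt n$ with probability tending to one. If also both first errors lie in $[3n^{3/2},3n^{3/2}+\sigma]$, then $|y_i|\ge\sqrt n$ for all $i\le n$, once $n$ is large. Lemma 5 yields $P\{N_k>n\}\ge\kappa n^{-3(\nu+1)}$.

### 4.3 Remarks

The proof offered by Stroup and Braun uses a chi-squared distribution for the sum of squared errors in a window. It also bounds the probability that $M(x_i)$ is not small by an arbitrary power of $1/i$. Neither step follows from their hypotheses.

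Our arguments remain valid if $s_n^2$ is replaced by $\sigma^2$ in (2.2). With $k=1$ they then describe the simplest residual rule, which stops as soon as $|y_n|$ falls below a fixed tolerance.

Theorem 1 does not decide the case $c=c^*$ when $0<c^*<\infty$. The upper bounds use monotonicity of $M$, through Lemma 2. Errors whose law depends on the level, as in quantal response, are not covered.
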